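\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tor}[1]{\lvert #1\rvert_{\mathbb{T}}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\mom}[1]{[\![#1]\!]}

\title{Additive Approximation Schemes for Minimizing the Covariance of Randomly Signed Sums of Low-Dimensional Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_1,\dots,v_n\in\R^d$ lie in the Euclidean unit ball and let $x_0\in[-1,1]^n$. Among the random signings $x\in\{\pm1\}^n$ with mean $x_0$, we seek one that minimizes the operator norm of the covariance of $\sum_i x(i)v_i$. The Gram-Schmidt Walk achieves norm at most $1$. Zhang showed that, when $d$ is unbounded, approximating the optimum within a small additive constant is NP-hard.

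We give two approximation schemes for small $d$. The first is deterministic. For every $x_0$, it finds a random signing with mean exactly $x_0$ that is within an additive $\eps$ of optimal, in time $2^{O(d\log^4(d/\eps))}$ times a fixed polynomial in the input length. The second treats the balance--robustness trade-off of experimental design, where the covariance of $x$ itself must have norm at most $\rho$. When $1+\eps\le\rho\le1/\eps$ and $\norm{x_0}_\infty\le1-\eps$, a randomized algorithm meets this constraint exactly and comes within $\eps$ of the best balance for the given vectors, in time $2^{\poly(d/\eps)}$ times a fixed polynomial.
\end{abstract}

\section{Introduction}

Let $V$ be a matrix whose columns $v_1,\dots,v_n\in\R^d$ have Euclidean norm at most $1$, and let $x_0\in[-1,1]^n$. We want a random $x\in\{\pm1\}^n$ with $\E[x]=x_0$ for which
\[
\cov(Vx)=\E\left[V(x-x_0)(x-x_0)^\top V^\top\right]
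\]
is small in operator norm.

In discrepancy theory, such signings appear in the work of Dadush, Garg, Lovett, and Nikolov \cite{DGLN} on Banaszczyk's theorem. The Gram-Schmidt Walk of Bansal, Dadush, Garg, and Lovett \cite{BDGL} samples one with $\norm{\cov(Vx)}=O(1)$. Harshaw, S\"avje, Spielman, and Zhang \cite{HSSZ} proved the sharp bound $1$ and used the walk to design randomized experiments. There, $v_i$ lists the $d$ covariates of unit $i$, the sign $x(i)$ is its treatment, and $x_0$ prescribes the treatment probabilities.

The bound $1$ is a worst-case guarantee. An experimenter holds one particular matrix $V$, and would like to attain
\[
C(V,x_0)=\min\left\{\norm{\cov(Vx)}:\ \E[x]=x_0\right\},
\]
which may be much smaller. Zhang \cite{Zha} asked whether this can be done approximately, and proved that it is NP-hard to tell $C(V,0)=0$ from $C(V,0)=\Omega(1)$; see also Rao and Zhang \cite{RZ}. The hard instances have $d=\Theta(n)$, whereas experiments often have many units and few covariates. We show that the question has a positive answer in that regime. Below, $\size$ denotes the length of the input, which is rational.

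\begin{theorem}\label{thm:main1}
There is a deterministic algorithm that, given $V\in\R^{d\times n}$ with columns of norm at most $1$, $x_0\in[-1,1]^n$, and $\eps\in(0,1/2]$, lists the support and probabilities of a random $x\in\{\pm1\}^n$ with
\[
\E[x]=x_0\qquad\text{and}\qquad\norm{\cov(Vx)}\le C(V,x_0)+\eps .
\]
It runs in time $2^{O(d\log^4(d/\eps))}\poly(\size)$.
\end{theorem}

For fixed $\eps$, this is polynomial time up to $d=\log n/(\log\log n)^4$. The exponent cannot be lowered to $d^{1-c}\log^{O(1)}(d/\eps)$ without a corresponding speedup for 2-2 Set-Splitting with $d$ sets. Indeed, let $V$ be the incidence matrix of such an instance divided by $d$. The trace argument of \cite{Zha} gives $C(V,0)=0$ if the instance is satisfiable and $C(V,0)\ge4/d^3$ otherwise.

Balancing the covariates is only half of the design problem in \cite{HSSZ}. The worst-case variance of the estimated treatment effect is proportional to $\norm{\cov(x)}$, so a robust design must keep this quantity small too. The best trade-off for the given covariates is
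\[
C_\rho(V,x_0)=\min\left\{\norm{\cov(Vx)}:\ \E[x]=x_0,\ \norm{\cov(x)}\le\rho\right\}.
\]
For $\rho>1$, the Gram-Schmidt Walk Design shows $C_\rho(V,x_0)\le\rho/(\rho-1)$. The new constraint concerns an $n\times n$ matrix even when $d=1$, so Theorem \ref{thm:main1} does not apply. Nevertheless, the exponential part of the running time can again be made independent of $n$.

\begin{theorem}\label{thm:main2}
There is a randomized algorithm with the following guarantee. It is given $V\in\R^{d\times n}$ with columns of norm at most $1$, $\eps\in(0,1/2]$, $\rho\in[1+\eps,1/\eps]$, and $x_0$ with $\norm{x_0}_\infty\le1-\eps$. With probability at least $2/3$, it outputs a sampler for a random $x\in\{\pm1\}^n$ with
\[
\E[x]=x_0,\qquad\norm{\cov(x)}\le\rho,\qquad\norm{\cov(Vx)}\le C_\rho(V,x_0)+\eps .
\]
The algorithm and the sampler run in time $2^{\poly(d/\eps)}\poly(\size)$.
\end{theorem}

We know of no earlier approximation scheme for either problem. The algorithm of \cite{RZ} competes with independent signing and with the worst-case bound of the Gram-Schmidt Walk, but not with the optimum. Our results concern complexity: the constants are large, and we make no claim that the algorithms are practical.

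\paragraph*{Proof ideas.}
By linear programming duality, Theorem \ref{thm:main1} reduces to finding a subset of $n$ real vectors whose sum is close to a target. Rounding the vectors to a grid requires precision about $\eps/n$. Hence dynamic programming, and the exact algorithms for integer vectors \cite{EW,RW,CMZ}, give bounds of the form $n^{\Omega(d)}$. Brinkop, Chen, Chen, Jansen, and Zhang \cite{BCCJZ} removed $n$ from the base, at the price of a doubly exponential factor $2^{(d/\eps)^{O(d)}}$. Their algorithm also allows general variable bounds and a linear objective. For $0/1$ variables without an objective, our Theorem \ref{thm:sum} lowers this factor to $2^{O(d\log^4(d/\eps))}$. It contains the exact $0/1$ feasibility problem of \cite{RW} as a special case, which we do not pursue.

Both proofs start from a Fourier criterion. A fractional solution can be rounded with arbitrarily small error unless there is a frequency $\theta$ for which nearly all the numbers $\theta\cdot v_i$ are nearly integers. All such frequencies are approximately generated by a list of length nearly linear in $d$. For Theorem \ref{thm:main1}, we find the generators one at a time, guess one linear form for each, and set aside the variables that do not fit them. Setting variables aside spoils earlier guesses. We renew the guesses on the schedule of a binary counter, so each is made only logarithmically often. For Theorem \ref{thm:main2}, we show that a robust design can be replaced by an arbitrary design on $\poly(d/\eps)$ units, a Gram-Schmidt Walk on the other units, and a small correction at a random location.

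Several ingredients are borrowed. The criterion is a relative of Kronecker's approximation theorem, and its proof follows the Fourier-analytic existence arguments of \cite{KLP,HR}. Generating a set of frequencies from a dissociated subset is a standard device in additive combinatorics \cite{Cha}. The renewal schedule is the logarithmic method of Bentley and Saxe \cite{BS}. The use of the ellipsoid method with an approximate oracle follows Carr and Vempala \cite{CV}.

\paragraph*{Organization of the rest of the paper.}
Section \ref{sec:prelim} fixes notation, recalls known algorithms, and proves the Fourier criterion. Sections \ref{sec:proof1} and \ref{sec:proof2} contain the proofs of the two theorems and can be read independently.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Matrices and Vectors}

We write $x(i)$ for the $i$th entry of $x$, and $\norm{\cdot}$ for the Euclidean norm and the operator norm. For an index set $B$, we put $V_Bx=\sum_{i\in B}x(i)v_i$. For a random vector $X$, let
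\[
\mom{X}=\norm{\E[XX^\top]}^{1/2}=\max_{\norm{a}=1}\left(\E[(a\cdot X)^2]\right)^{1/2}.
\]
This quantity obeys the triangle inequality. By Cauchy--Schwarz, every event $\calE$ satisfies
\begin{equation}\label{eq:cs}
\norm{\E[X1_{\calE}]}\le\mom{X}\Pr(\calE)^{1/2}.
\end{equation}
Nets are always taken from rational grids. Samplers may toss coins of any rational bias.

\subsection{Known Algorithms}

\begin{theorem}[\cite{BDGL,HSSZ}]\label{thm:gsw}
Let $U$ be a matrix with $n$ columns of norm at most $1$. Given $Q=U^\top U$ and $y\in[-1,1]^n$, the Gram-Schmidt Walk samples in polynomial time an $x\in\{\pm1\}^n$ with $\E[x]=y$ and $\norm{\cov(Ux)}\le1$. In particular, $\cov(x)\preceq Q^{-1}$ if $Q$ is invertible.
\end{theorem}

For $\phi\in(0,1)$, the choice $Q=\phi I+(1-\phi)V^\top V$ gives
\begin{equation}\label{eq:design}
\norm{\cov(x)}\le1/\phi\qquad\text{and}\qquad\norm{\cov(Vx)}\le1/(1-\phi).
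\end{equation}
We also use the ellipsoid method \cite{GLS}, exact convex quadratic programming in polynomial time \cite{KTK}, and the fact that a mixed-integer linear program with $k$ integer variables can be solved in time $2^{\poly(k)}$ times a polynomial in its length \cite{Len}.

\subsection{Frequencies and Subset Sums}

For a list $\Theta$ of vectors, $\Sp(\Theta)$ is the set of their combinations with coefficients in $\{-1,0,1\}$. The list is \emph{$\eta$-dissociated} if every such combination with a nonzero coefficient has norm greater than $\eta$.

\begin{claim}\label{clm:diss}
An $\eta$-dissociated list of vectors in $\R^d$ of norm at most $A$, where $A\ge\eta$, has length $O(d\log(2dA/\eta))$.
\end{claim}

\begin{proof}
Let $k$ be the length. The $2^k$ subset sums lie in a ball of radius $kA$ and are more than $\eta$ apart. Comparing volumes gives $2^k\le(3kA/\eta)^d$.
\end{proof}

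For real $t$, let $\fr{t}\in(-1/2,1/2]$ be congruent to $t$ modulo $1$. Let $\tor{t}=|\fr{t}|$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. For a \emph{frequency} $\theta\in\R^d$, define
\[
f_{\theta,B}(y)=\sum_{i\in B}y(i)\fr{\theta\cdot v_i},\qquad
N_{y,B}(\theta)=\sum_{i\in B}\min\{y(i),1-y(i)\}\,\tor{\theta\cdot v_i},
\]
the latter for $y\in[0,1]^B$. If $x$ is integral, then $f_{\theta,B}(x)\equiv\theta\cdot V_Bx$ modulo $1$. The function $N_{y,B}(\theta)$ is nonnegative and concave in $y$. It is even and subadditive in $\theta$, and at most $|B|\norm{\theta}$.

\begin{claim}[Fourier criterion]\label{clm:fourier}
There is a constant $C_0$ for which the following holds. Let $n\ge1$ and $\delta\in(0,1/2]$, and let $\lambda\ge C_0d\log(2nd/\delta)$ be an integer. Let $B$ index at most $n$ vectors of norm at most $1$, let $y\in[0,1]^B$, and let $\norm{u}\le4n$. Suppose that every $\theta$ with $\norm{\theta}\le\lambda/\delta$ and $N_{y,B}(\theta)\le\lambda^5$ satisfies
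\begin{equation}\label{eq:crit}
\tor{\theta\cdot v_i}\le\lambda^{-7}\ \text{ for all }i\in B,\qquad\tor{\theta\cdot u-f_{\theta,B}(y)}\le1/8 .
\end{equation}
Then some $x\in\{0,1\}^B$ agrees with all integral entries of $y$ and has $\norm{V_Bx-u}\le\delta$.
\end{claim}

\begin{proof}
We construct a random $x$. Independently for each $i$, set $h(i)=1/2$ with probability $2\min\{y(i),1-y(i)\}$, and otherwise let $h(i)$ be the integer nearest to $y(i)$. Then $\E[h]=y$. If $h(i)$ is an integer, put $x(i)=h(i)$. Throw each remaining index into one of $8\lambda^5$ \emph{pools}, uniformly and independently.

In each pool $J$, choose a maximal list of subsets $S_1,\dots,S_k\subseteq J$ whose sums $\sum_{i\in S_j}v_i$ are $\delta/(32\lambda)$-dissociated. By Claim \ref{clm:diss}, $k<\lambda$. By maximality, every subset sum of $J$ is within $\delta/(32\lambda)$ of a $\{-1,0,1\}$-combination of these $k$ sums. List the sets $\emptyset,S_1,\dots,S_k$ and their complements in $J$. Independently for each pool, pick a uniform entry $S$ of this list, and let $x$ be the indicator of $S$ on $J$.

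Fix $\theta$ with $\norm{\theta}\le\lambda/\delta$, and let $\psi(\theta)=\E[e(\theta\cdot(V_Bx-u))]$. Write $w_i=\fr{\theta\cdot v_i}$, $w(S)=\sum_{i\in S}w_i$, and $m_J=\sum_{i\in J}|w_i|$. Then $\E[m_J]=N_{y,B}(\theta)/(4\lambda^5)$. Conditioning on $h$ and the pools gives
\begin{equation}\label{eq:psi}
\psi(\theta)=\E\Big[e\big(f_{\theta,B}(h)-\theta\cdot u\big)\prod_Ja_J\Big],\qquad a_J=\E_S\big[e\big(w(S)-w(J)/2\big)\big].
\end{equation}
Each $a_J$ is real, since the list is closed under complements. We show that $\operatorname{Re}\psi(\theta)\ge-e^{-\Omega(\lambda^2)}$.

Suppose first that $N_{y,B}(\theta)\le\lambda^5$. By \eqref{eq:crit}, $f_{\theta,B}(h)$ and each $m_J$ are sums of independent terms of magnitude at most $\lambda^{-7}$, with total variance at most $\lambda^{-2}$. By Bernstein's inequality, except with probability $e^{-\Omega(\lambda^2)}$ we have $|f_{\theta,B}(h)-f_{\theta,B}(y)|\le1/8$ and $m_J\le1/2$ for all $J$. In that event the first factor in \eqref{eq:psi} has nonnegative real part. Also $a_J\ge0$, because $|w(S)-w(J)/2|\le m_J/2\le1/4$.

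Suppose next that $N_{y,B}(\theta)>\lambda^5$, and consider a pool with $m_J\ge1/8$. It has a subset $S$ with $\tor{w(S)}\ge1/16$: take a single term of magnitude at least $1/16$ if there is one, and otherwise add terms of the dominant sign until their sum reaches magnitude $1/16$. Hence $\tor{w(S_j)}\ge1/(32\lambda)$ for some $j$. Since $|1+e(t)|\le2-8\tor{t}^2$, the entries $\emptyset$ and $S_j$ force $|a_J|\le1-1/(256\lambda^3)$. Now $\E[m_J]>1/4$ and $\operatorname{Var}(m_J)\le\E[m_J]/2$, so the Paley--Zygmund inequality gives $\Pr(m_J\ge1/8)\ge1/12$. The loads $m_J$ are negatively associated \cite{DR}. Thus the expectation of a product of nonnegative nonincreasing functions, one of each load, is at most the product of the expectations. Therefore
\[
|\psi(\theta)|\le\left(1-\frac1{3072\lambda^3}\right)^{8\lambda^5}=e^{-\Omega(\lambda^2)}.
\]

Finally, let $\theta$ be a centered Gaussian with covariance $(\lambda/\delta^2)I$. For large $C_0$,
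\[
\Pr(\norm{\theta}>\lambda/\delta)\le2^{d/2}e^{-\lambda/4}\le e^{-\lambda/5},\qquad
\Pr\Big(\norm{\theta}\le\frac1{30n}\Big)\ge\Big(\frac{\Omega(\delta)}{n\sqrt{d\lambda}}\Big)^d\ge e^{-\lambda/10}.
\]
In the second event $\operatorname{Re}\psi(\theta)\ge1/2$, because $\norm{V_Bx-u}\le5n$. Consequently
\[
\E\exp\left(-2\pi^2\lambda\norm{V_Bx-u}^2/\delta^2\right)=\E_\theta[\psi(\theta)]\ge\tfrac12e^{-\lambda/10}-e^{-\lambda/5}-e^{-\Omega(\lambda^2)}>e^{-\lambda}.
\]
So some outcome has $\norm{V_Bx-u}\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main1}}\label{sec:proof1}

The main step is an algorithm for subset sums of real vectors.

\begin{theorem}\label{thm:sum}
There is a deterministic algorithm that takes $V\in\R^{d\times n}$ with columns of norm at most $1$, $b\in\R^d$, and $\eps\in(0,1/2]$, and halts in time $2^{O(d\log^4(d/\eps))}\poly(\size)$. If some $x^*\in\{0,1\}^n$ has $\norm{Vx^*-b}\le\eps$, it returns an $x\in\{0,1\}^n$ with $\norm{Vx-b}\le2\eps$.
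\end{theorem}

We first deduce Theorem \ref{thm:main1} from it.

\subsection{From Subset Sums to Covariance}

\begin{claim}\label{clm:price}
Let $W\succeq0$ have trace at most $1$, let $c\in\R^n$, and put
\[
g(x)=(x-x_0)^\top V^\top WV(x-x_0)+c\cdot(x-x_0).
\]
We can minimize $g$ over $\{\pm1\}^n$ within an additive $O(\eps)$, in time $2^{O(d\log^4(d/\eps))}$ times a polynomial in the length of the data.
\end{claim}

\begin{proof}
Compute a rational $d\times d$ matrix $L$ of Frobenius norm at most $1$ with $\norm{L^\top L-W}\le\eps/(4n^2)$. Replacing $W$ by $L^\top L$ changes $g$ by at most $\eps$ on $[-1,1]^n$. After this replacement, compute a minimizer $\hat x$ of $g$ on $[-1,1]^n$, and let $p=\nabla g(\hat x)$. Then
\[
g(x)-g(\hat x)=\norm{LV(x-\hat x)}^2+\sum_ip(i)\,(x(i)-\hat x(i)).
\]
By optimality, $\hat x(i)=-\operatorname{sign}p(i)$ whenever $p(i)\ne0$. So every term on the right is nonnegative on the cube. For the Gram-Schmidt Walk with mean $\hat x$, the right side has expectation at most $1$. Thus it is at most $1$ at an optimal signing $x^*$. In particular, $x^*(i)=\hat x(i)$ whenever $|p(i)|>1$, and we fix these entries.

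For the other indices, the vectors $\tilde v_i=\frac12(Lv_i,p(i))\in\R^{d+1}$ have norm at most $1$. With $s=\sum_i(x(i)-\hat x(i))\tilde v_i$, we have
\[
g(x)-g(\hat x)=4\sum_{j\le d}s(j)^2+2s(d+1).
\]
The vector $s^*$ corresponding to $x^*$ has norm at most $1$. Try every point of an $\eps$-net of the unit ball as a target for $s$, pass to $0/1$ variables, and apply Theorem \ref{thm:sum}. One of the calls returns a signing with $\norm{s-s^*}=O(\eps)$. Output the best signing found.
\end{proof}

Let $\mathcal N$ be a set of $(d/\eps)^{O(d)}$ points in the unit ball such that every unit vector is within $\eps$ of $\mathcal N$. Every $\Sigma\succeq0$ satisfies $\max_{a\in\mathcal N}a^\top\Sigma a\ge(1-\eps)^2\norm{\Sigma}$. Consider the linear program that minimizes $\max_{a\in\mathcal N}\E[(a\cdot V(x-x_0))^2]$ over distributions on $\{\pm1\}^n$ with mean $x_0$. Its value is at most $C(V,x_0)\le1$. Its dual maximizes $\min_xg(x)$, where $c\in\R^n$ is free and $W=\sum_a\omega_aaa^\top$ for a probability vector $\omega$ on $\mathcal N$.

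For $t=\eps,2\eps,\dots$, run the ellipsoid method on the system ``$g(x)\ge t$ for all $x\in\{\pm1\}^n$'' in the unknowns $(\omega,c)$. At a query point, first check that $\omega$ is a probability vector, and then call Claim \ref{clm:price}. If the returned $x$ has $g(x)<t$, use it as a violated constraint. Otherwise $\min_xg(x)\ge t-O(\eps)$, so $t\le C(V,x_0)+O(\eps)$ by weak duality, and we move to the next $t$.

Hence, for some $t\le C(V,x_0)+O(\eps)$, every query is cut off. The constraints generated in that run are then infeasible by themselves. By duality, the primal program restricted to the generated signings is feasible and has value at most $t$. Solving it gives a distribution with mean $x_0$ and
\[
\norm{\cov(Vx)}\le t/(1-\eps)^2\le C(V,x_0)+O(\eps).
\]
The number and length of the queries are polynomial in $|\mathcal N|$, $1/\eps$, and $\size$. After rescaling $\eps$, this gives Theorem \ref{thm:main1}. The rest of the section proves Theorem \ref{thm:sum}.

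\subsection{Certificates}

Let $\lambda$ be the least power of two above $(C_1d\log(2nd/\eps))^2$, for a large constant $C_1$. Set
\[
\delta=\frac{\eps}{\lambda^2},\quad\delta'=\frac{\delta}{\lambda^3},\quad F=\frac{\lambda}{\delta},\quad
\alpha_\ell=\lambda^{-14(\ell+1)},\quad M=\frac{\lambda^{12}}{\alpha_{\log_2\lambda}},\quad\eta=\frac1{\lambda M}.
\]
Claim \ref{clm:diss} gives two facts about frequencies of norm at most $2F$. First, an $\eta/2$-dissociated list of them has length at most $r$, where
\[
r=\Theta\big(d(\log(1/\eps)+\log^2\lambda)\big)\qquad\text{and}\qquad r\le\lambda .
\]
Second, no list of $\lambda$ of them is $1/n$-dissociated.

The algorithm fixes variables in rounds. In one round, the free variables are indexed by $[m]$ with $m\le n$, $V$ denotes their columns, and the target is a vector $b$ of norm at most $3n$. We need two subroutines.

\emph{The frequency test.} Let $\Theta$ be a list of at most $r$ frequencies. Cover the ball of radius $F$ by $2^{O(r)}$ grid cubes that meet it and have diameter at most $\eta/4$. Let $\mathcal F(\Theta)$ be the union of those cubes whose centers are farther than $3\eta/4$ from $\Sp(\Theta)$. Points of $\mathcal F(\Theta)$ have norm at most $2F$ and are farther than $\eta/2$ from $\Sp(\Theta)$. All other points of the ball are within $\eta$ of $\Sp(\Theta)$.

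Given $y$, $B$, and a threshold $s$, the test either certifies that $N_{y,B}>s$ on $\mathcal F(\Theta)$, or returns a $\theta\in\mathcal F(\Theta)$ with $N_{y,B}(\theta)\le2s$. For a cube with center $\theta'$, let $k_i$ be an integer nearest to $\theta'\cdot v_i$. On that cube $|\theta\cdot v_i-k_i|\le2/3$, and so
\[
\tor{\theta\cdot v_i}\le|\theta\cdot v_i-k_i|\le2\tor{\theta\cdot v_i}.
\]
It therefore suffices to minimize $\sum_{i\in B}\min\{y(i),1-y(i)\}|\theta\cdot v_i-k_i|$ on each cube by linear programming, and to compare the minima with $2s$. We take basic solutions, so the length of $\theta$ has a polynomial bound that does not depend on $y$.

\emph{The table.} Given $T\subseteq[m]$ and $\bar x\in\{0,1\}^T$, we compute a table of points in $\{0,1\}^T$ with the following property. Every $z\in\{0,1\}^T$ with $\norm{z-\bar x}_1\le M$ has an entry $z'$ with $\norm{V_T(z-z')}\le\delta'$. To do so, round the $v_i$ to the grid of spacing $\delta'/(2dM)$ and process the indices in order. Keep one witness for each number of flips up to $M$ and each value of the rounded change in the sum. There are $(dM/\delta')^{O(d)}=2^{O(r)}$ states at each index.

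A \emph{certificate} for $b$ consists of a partition $[m]=B\cup T$, a list $\Theta$ of at most $r$ frequencies, and a point $y\in[0,1]^m$ that is integral on $T$. With $u=b-V_Ty$, we require:
\begin{enumerate}
\item[(a)] $\tor{\theta\cdot v_i}\le\alpha_0$ for all $\theta\in\Theta$ and $i\in B$;
\item[(b)] $\norm{u-V_By}\le3M$, and $\tor{\theta\cdot u-f_{\theta,B}(y)}\le7/\lambda^2$ for all $\theta\in\Theta$;
\item[(c)] $N_{y,B}>\lambda^7$ on $\mathcal F(\Theta)$.
\end{enumerate}

\begin{claim}\label{clm:sound}
Suppose $m\ge\lambda^3$. From a certificate, we can compute in time $2^{O(r)}\poly(\size)$ values for at least $m/(2\lambda)$ variables that extend to an $x\in\{0,1\}^m$ with $\norm{Vx-b}\le\delta$.
\end{claim}

\begin{proof}
Split $B$ into parts $B_1,\dots,B_\lambda$ whose sizes differ by at most one. Run the frequency test on each $B\setminus B_k$ with threshold $\lambda^5$. Suppose it returns a frequency $\theta^k$ for every $k$. Some nontrivial $\{-1,0,1\}$-combination of them has norm at most $1/n$. If $\theta^k$ occurs in it, subadditivity gives $N_{y,B_k}(\theta^k)\le2\lambda^6+1$. Then $N_{y,B}(\theta^k)\le2\lambda^6+1+2\lambda^5$, contrary to (c). So we find a $k$ with $N_{y,B\setminus B_k}>\lambda^5$ on $\mathcal F(\Theta)$.

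Change $y$ on $B_k$ to a vertex of the polytope of points in the cube that preserve $V_By$ and $f_{\theta,B}(y)$ for all $\theta\in\Theta$. This preserves (b) and leaves at most $d+r\le2\lambda$ fractional entries in $B_k$. Now $y$ has at least $m/\lambda-1-2\lambda\ge m/(2\lambda)$ integral entries. These are the values we output.

It remains to check the hypothesis of Claim \ref{clm:fourier}. If $\norm{\theta}\le F$ and $N_{y,B}(\theta)\le\lambda^5$, then $\theta\notin\mathcal F(\Theta)$. Thus $\theta=\theta_0+\sum_j\sigma_j\theta_j$ with $\theta_j\in\Theta$, $\sigma_j\in\{-1,0,1\}$, and $\norm{\theta_0}\le\eta$. For $i\in B$,
\[
\fr{\theta\cdot v_i}=\theta_0\cdot v_i+\sum_j\sigma_j\fr{\theta_j\cdot v_i},
\]
because by (a) the right side has magnitude at most $\eta+r\alpha_0\le\lambda^{-7}$. By this identity and (b),
\[
\tor{\theta\cdot u-f_{\theta,B}(y)}\le3M\eta+7r/\lambda^2\le1/8 .
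\]
So \eqref{eq:crit} holds, and Claim \ref{clm:fourier} supplies the extension.
\end{proof}

\subsection{Finding a Certificate}

The next claim either achieves (c) or finds a new frequency that restricts every remaining candidate solution.

\begin{claim}\label{clm:center}
Let $P\subseteq[0,1]^m$ be a nonempty polytope with a description of polynomial length, let $B\subseteq[m]$, and let $|\Theta|\le r$. In time $2^{O(r)}\poly(\size)$ we can find either a point $y\in P$ satisfying \textup{(c)}, or a frequency $\theta\in\mathcal F(\Theta)$ and a point $a\in\{0,1\}^m$ such that
\begin{equation}\label{eq:narrow}
\sum_{i\in B}\tor{\theta\cdot v_i}\,|x(i)-a(i)|\le\lambda^{10}\qquad\text{for all }x\in P .
\end{equation}
\end{claim}

\begin{proof}
Start from a vertex $y^1$ of $P$. In iteration $l$, let $y$ be the average of $y^1,\dots,y^l$, and run the frequency test with threshold $\lambda^7$. If it certifies (c), we are done. Otherwise it returns $\theta^l$ with $N_{y,B}(\theta^l)\le2\lambda^7$. Let $a$ be a $0/1$ point nearest to $y$. The left side of \eqref{eq:narrow} for $\theta^l$ is affine in $x$, so we can find a vertex $x$ of $P$ that maximizes it. If \eqref{eq:narrow} holds, we are done. Otherwise put $y^{l+1}=(x+y)/2$. Each entry $y^{l+1}(i)$ is at distance at least $|x(i)-a(i)|/4$ from $\{0,1\}$. Hence
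\[
N_{y^{l+1},B}(\theta^l)>\lambda^{10}/4 .
\]

Suppose that $\lambda$ iterations pass without an answer. By concavity and nonnegativity, $N_{y^k,B}(\theta^l)\le2\lambda^8$ whenever $k\le l\le\lambda$. Some nontrivial $\{-1,0,1\}$-combination of $\theta^1,\dots,\theta^\lambda$ has norm at most $1/n$. If $l$ is the least index in it, then $N_{y^{l+1},B}(\theta^l)\le2\lambda^9+1$. This contradicts the last display.
\end{proof}

\begin{claim}\label{clm:search}
There is a procedure, running in time $2^{O(r\log^2\lambda)}\poly(\size)$, that returns a certificate for $b$ or fails. It does not fail if some $x^*\in\{0,1\}^m$ has $\norm{Vx^*-b}\le\delta'$.
\end{claim}

\begin{proof}
We explore a search tree. A node holds a polytope $P$, a partition $[m]=B\cup T$, a point $\bar x\in\{0,1\}^T$, and a list $\Theta$. At the root,
\[
P=\{x\in[0,1]^m:\norm{Vx-b}_\infty\le1\},
\]
and $T$ and $\Theta$ are empty. Nodes with empty $P$ are discarded. At step $t=1,2,\dots$ of a branch, apply Claim \ref{clm:center}. If it returns a point $y$, the node is a leaf. Otherwise it returns a pair $(\theta_t,a_t)$, and we append $\theta_t$ to $\Theta$. Let $2^\ell$ be the largest power of two dividing $t$. We say that step $t$ has \emph{level} $\ell$, and we \emph{renew} the indices $j$ with $t-2^\ell<j\le t$ as follows.
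\begin{enumerate}
\item For each such $j$, move from $B$ to $T$ every $i$ with $\tor{\theta_j\cdot v_i}>\alpha_\ell$, and set $\bar x(i)=a_j(i)$.
\item Then, for each such $j$, branch over the integers $k$, adding to $P$ the constraint
\[
k/\lambda^2\le f_{\theta_j,B}(x)\le(k+1)/\lambda^2 .
\]
\end{enumerate}
At a leaf, compute the table for $(T,\bar x)$. Substitute each entry for the $T$-part of $y$, and return the result if (b) holds. Conditions (a) and (c) hold by construction.

\emph{Running time.} The list $\Theta$ is $\eta/2$-dissociated, so a branch appends at most $r$ frequencies. Both $P$ and $B$ only shrink, so \eqref{eq:narrow} stays valid for each pair $(\theta_j,a_j)$. Thus $f_{\theta_j,B}$ varies by at most $2\lambda^{10}$ on $P$, and each renewal has at most $\lambda^{13}$ feasible values of $k$. A branch makes at most $r$ renewals per level, and there are at most $1+\log_2\lambda$ levels. So the tree has $2^{O(r\log^2\lambda)}$ nodes. All the constraints have polynomial length.

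\emph{Invariants.} By \eqref{eq:narrow}, the indices moved in one step of level $\ell$ satisfy
\begin{equation}\label{eq:moved}
\sum_{i\text{ moved}}|x(i)-\bar x(i)|\le\lambda^{11}/\alpha_\ell\qquad\text{for all }x\in P .
\end{equation}
Summing over the steps, we see that at a leaf
\begin{equation}\label{eq:mass}
\sum_{i\in T}|x(i)-\bar x(i)|\le M\qquad\text{for all }x\in P .
\end{equation}
We also claim that at a leaf
\begin{equation}\label{eq:phase}
|f_{\theta_j,B}(x)-f_{\theta_j,B}(x')|\le3/\lambda^2\qquad\text{for all }j\text{ and all }x,x'\in P .
\end{equation}
Let $t$ be the last step that renewed $j$, and let $\ell$ be its level. Just after that step, the difference in \eqref{eq:phase} was at most $1/\lambda^2$, and every $i\in B$ had $\tor{\theta_j\cdot v_i}\le\alpha_\ell$. Step $t+2^\ell$ would have renewed $j$ again. So all later renewals on the branch have level below $\ell$, and there are none if $\ell=0$. By \eqref{eq:moved}, the indices they moved change the difference by at most
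\[
\alpha_\ell\cdot2\lambda\cdot\lambda^{11}/\alpha_{\ell-1}=2/\lambda^2 .
\]
This proves \eqref{eq:phase}.

\emph{Success.} Follow a branch that keeps $x^*$ in $P$, and let $y\in P$ be the point found at its leaf. By \eqref{eq:mass}, the table has an entry $z'$ with $\norm{V_Tz'-V_Tx^*}\le\delta'$. For $u=b-V_Tz'$ we get $\norm{u-V_Bx^*}\le2\delta'$. By \eqref{eq:mass} and the constraint at the root,
\[
\norm{u-V_By}\le2\delta'+\norm{V(x^*-y)}+\norm{V_T(x^*-y)}\le2\delta'+2\sqrt d+2M\le3M .
\]
Since $x^*$ is integral, \eqref{eq:phase} gives
\[
\tor{\theta_j\cdot u-f_{\theta_j,B}(y)}\le2F\cdot2\delta'+|f_{\theta_j,B}(x^*)-f_{\theta_j,B}(y)|\le7/\lambda^2 .
\]
So (b) holds for this entry.
\end{proof}

\subsection{The Subset-Sum Algorithm}

Assume that the input of Theorem \ref{thm:sum} has a solution $x^*$. We maintain a residual target, initially $b$, that is within a known tolerance of a subset sum of the free vectors. The tolerance is $\eps$ at first and $\delta$ afterwards.

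While at least $\lambda^3$ variables are free, take a $\delta'$-net of the ball around the residual target whose radius is the tolerance. Run Claim \ref{clm:search} on every point of the net. At least one point $b'$ yields a certificate, and we keep only one. Fix the values given by Claim \ref{clm:sound}, and subtract their contribution from $b'$ to obtain the new residual target. When fewer than $\lambda^3\le M$ variables remain, compute the table for all of them and take its best entry.

There are $O(\lambda\log n)$ rounds. The first moves the target by at most $\eps+\delta'$, and each later round moves it by at most $\delta+\delta'$. The total error, including the last step, is therefore at most $\eps+O(\delta\lambda\log(2n))\le2\eps$. In particular, every target used in a round has norm at most $3n$, as was assumed. If the input has no solution and some round finds no certificate, we stop.

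The running time is $2^{O(r\log^2\lambda)}\poly(\size)$. For $n\ge4$,
\[
r\log^2\lambda=O\big(d\log^4(d/\eps)+d(\log\log n)^4\big).
\]
The last term is $O(d\log^4(2d))$ if $d\ge\sqrt{\log n}$, and $O(\log n)$ otherwise. Theorem \ref{thm:sum} follows, and with it Theorem \ref{thm:main1}.

\section{Proof of Theorem \ref{thm:main2}}\label{sec:proof2}

We build a list of $2^{\poly(d/\eps)}\poly(n)$ signings that supports an almost optimal design, and then optimize over the list. Write $C_\rho=C_\rho(V,x_0)$. By \eqref{eq:design}, $C_\rho\le\rho/(\rho-1)\le2/\eps$. This section uses new parameters. For a large constant $C_2$, set
\[
\lambda=\lceil(C_2d/\eps)^{10}\rceil,\quad\alpha=\lambda^{-20},\quad k=3\lambda^8/\alpha,\quad K=\lambda k,\quad q=4\lambda^2K .
\]

\subsection{Correcting a Signing}

We first find many small disjoint sets of units, each of which can be used to correct the signed sum.

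\begin{claim}\label{clm:structure}
In time $2^{\poly(\lambda)}\poly(\size)$ we can find a partition $[n]=B\cup T$ with $|T|\le\lambda qK$, a list $\Theta=(\theta_1,\dots,\theta_r)$ with $d+r\le\lambda$, and disjoint sets $R_1,\dots,R_q\subseteq B$ of size at most $K$, such that:
\begin{enumerate}
\item[\textup{(i)}] $\tor{\theta_j\cdot v_i}\le\alpha$ for all $j$ and all $i\in B$;
\item[\textup{(ii)}] for each $l$, every $\theta$ with $\norm{\theta}\le\lambda^2$ and $\sum_{i\in R_l}\tor{\theta\cdot v_i}\le\lambda^7$ is within $\alpha$ of $\Sp(\Theta)$.
\end{enumerate}
\end{claim}

\begin{proof}
Take a $1/K$-net of the ball of radius $\lambda^2$. Call a net point \emph{far} if its distance from $\Sp(\Theta)$ exceeds $\alpha/2$. Say that an index $i$ \emph{detects} $\theta$ if $\tor{\theta\cdot v_i}>\alpha$.

Start with $B=[n]$ and empty $\Theta$. While some far point is detected by fewer than $qK$ indices in $B$, append it to $\Theta$ and move those indices to $T$. The list $\Theta$ is $\alpha/2$-dissociated, so $r=O(d\log\lambda)\le\lambda-d$. This gives (i) and the bound on $|T|$. Every far point is now detected by at least $qK$ indices in $B$.

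Build the sets $R_l$ in turn, starting each from the empty set. While some far $\theta$ has $\sum_{i\in R_l}\tor{\theta\cdot v_i}\le2\lambda^7$, add to $R_l$ a block of $k$ unused indices of $B$ that detect $\theta$. There are enough indices for $\lambda$ blocks in each set. Suppose that one set receives $\lambda$ blocks, for the points $\theta^1,\dots,\theta^\lambda$. By Claim \ref{clm:diss}, some nontrivial $\{-1,0,1\}$-combination of these points has norm at most $1/K$. Let $s$ be the least index in it, and let $D$ be the block added for $\theta^s$. Each later point has sum at most $2\lambda^7$ over $D$. Hence
\[
3\lambda^8=k\alpha<\sum_{i\in D}\tor{\theta^s\cdot v_i}\le2\lambda^8+1,
\]
which is false. So the process stops with $|R_l|\le K$.

If $\theta$ is as in (ii), its nearest net point has sum at most $\lambda^7+1$ over $R_l$, and so is not far. Since $1/K\le\alpha/2$, (ii) follows.
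\end{proof}

Let $A$ be the $(d+r)\times n$ matrix with columns
\[
a_i=\big(\alpha v_i,\fr{\theta_1\cdot v_i},\dots,\fr{\theta_r\cdot v_i}\big)\ \text{ for }i\in B,\qquad a_i=0\ \text{ for }i\in T .
\]
These columns are very short: $\norm{a_i}\le\alpha\lambda$. Let $\Gamma=\{0\}^d\times(2\Z)^r$.

\begin{claim}\label{clm:repair}
Let $x,z\in\{\pm1\}^n$ agree on $T$, and let $R$ be one of the sets $R_l$. Let $\tilde x$ equal $x_0$ on $R$ and $x$ elsewhere. If $A(z-\tilde x)$ is within $\lambda^{-2}$ of $\Gamma$, then some $x'\in\{\pm1\}^n$ agrees with $x$ outside $R$ and has $\norm{V(x'-z)}\le2/\lambda$.
\end{claim}

\begin{proof}
We apply Claim \ref{clm:fourier} to the index set $R$, with $K$ in place of $n$ and $\delta=1/\lambda$. Put $y(i)=(1+x_0(i))/2$ on $R$ and $y(i)=0$ elsewhere. The vector $h=y+(z-\tilde x)/2$ is integral and supported on $B$. Let $u=Vh$. The first $d$ coordinates of the hypothesis give $\norm{V(z-\tilde x)}\le1/\alpha$, so $\norm{u}\le2K$.

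Suppose that $\norm{\theta}\le\lambda^2$ and $N_{y,R}(\theta)\le\lambda^5$. Since $\min\{y(i),1-y(i)\}\ge\eps/2$ on $R$, part (ii) above gives $\theta=\theta_0+\sum_j\sigma_j\theta_j$ with $\norm{\theta_0}\le\alpha$ and $\sigma_j\in\{-1,0,1\}$. Let $\xi=(\theta_0/\alpha,\sigma_1,\dots,\sigma_r)$, so that $\norm{\xi}\le\lambda$. For $i\in B$, the number $\xi\cdot a_i$ is congruent to $\theta\cdot v_i$ and has magnitude at most $\lambda^{-7}$. Thus it equals $\fr{\theta\cdot v_i}$. Modulo $1$,
\[
\theta\cdot u-f_{\theta,R}(y)\equiv\xi\cdot A(h-y)=\tfrac12\,\xi\cdot A(z-\tilde x).
\]
The right side is within $1/(2\lambda)$ of an integer, so \eqref{eq:crit} holds. We obtain $x''\in\{0,1\}^R$ with $\norm{V_Rx''-u}\le1/\lambda$. Set $x'(i)=2x''(i)-1$ on $R$. Then $V(x'-z)=2(V_Rx''-u)$.
\end{proof}

\subsection{A Short List of Signings}

Let $I_T$ be the coordinate projection onto $T$, and define
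\[
H=A^\top(AA^\top+\lambda^{-10}I)^{-1}A,\qquad\bar H=H+I_T .
\]
The rows and columns of $H$ indexed by $T$ vanish. The singular value decomposition of $A$ gives
\begin{equation}\label{eq:H}
0\preceq\bar H\preceq I,\qquad\tr H\le\lambda,\qquad A(I-\bar H)A^\top\preceq\lambda^{-10}I,\qquad H(i,i)\le\lambda^{10}\norm{a_i}^2\le\lambda^{-28}.
\end{equation}
Let $Q$ be the $B\times B$ block of $(I+\lambda^{10}A^\top A)/\rho$. Its diagonal entries are at most $1$, because $\rho\ge1+\eps$. Its inverse is the $B\times B$ block of $\rho(I-\bar H)$.

Call a vector $g$ in the row space of $A$ \emph{admissible} if $\norm{g}\le\lambda^2$, if $x_0+g\in[-1,1]^n$, and if the first $d$ entries of $Ag$ have magnitude at most $|T|+2$.

\begin{claim}\label{clm:reps}
In time $2^{\poly(\lambda)}\poly(\size)$ we can find a set $\mathcal G$ of $\lambda^{O(\lambda)}$ vectors $g'$ in the row space of $A$, each with $x_0+g'\in[-1,1]^n$, with the following property. For every admissible $g$, some $g'\in\mathcal G$ has $\norm{g-g'}\le\lambda^{-3}$ and has $A(g-g')$ within $\lambda^{-3}$ of $\Gamma$.
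\end{claim}

\begin{proof}
Choose a rational orthogonal basis of the row space, with lengths in $[1/2,1]$. The \emph{type} of $g$ is a pair of grid cubes of side $\lambda^{-4}$. The first contains the coordinates of $g$ in this basis. The second contains $Ag$ after its last $r$ entries are reduced modulo $2$. Admissible vectors have types in an explicit range of size $\lambda^{O(\lambda)}$. For each type in the range, look for a $g'$ of that type with $x_0+g'\in[-1,1]^n$. This is a mixed-integer linear program with $r$ integer variables. Keep one solution for each feasible type.
\end{proof}

Let $\gamma=\eps^3/128$, and let $S$ be a large constant times $n^4/\gamma^2$. For each $g'\in\mathcal G$, draw $S$ independent samples from the Gram-Schmidt Walk on the coordinates in $B$, with matrix $Q$ and mean $x_0+g'$. For each sample and each $l\le q$, put into a list $\mathcal L$ all points of $\{\pm1\}^n$ that agree with the sample outside $T\cup R_l$. Then $|\mathcal L|\le2^{\poly(\lambda)}n^4$.

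Call a random signing $x$, or its distribution, \emph{$\beta$-good} if
\[
\mom{x-x_0}^2\le\rho+\beta,\quad\mom{V(x-x_0)}^2\le C_\rho+\beta,\quad\norm{\E[x-x_0]}\le\beta,\quad\norm{\E[V(x-x_0)]}\le\beta .
\]

\begin{claim}\label{clm:list}
With probability at least $2/3$, the list $\mathcal L$ supports a $2\gamma$-good distribution.
\end{claim}

\begin{proof}
Let $z$ be a random signing that attains $C_\rho$. We describe an experiment that imitates $z$; it is used only in the analysis. Put $\zeta=z-x_0$ and $g=H\zeta$. Let $\calE_0$ be the event that
\begin{equation}\label{eq:E0}
\zeta^\top H\zeta\le\lambda^3,\qquad\norm{A(\zeta-g)}^2\le\lambda^{-6},\qquad\norm{V\zeta}^2\le\lambda^2 .
\end{equation}
By \eqref{eq:H}, the three left sides have expectations at most $\rho\lambda$, $\rho\lambda^{-9}$, and $dC_\rho$. So each condition fails with probability at most $1/\lambda$.

On $\calE_0$ the vector $g$ is admissible. Indeed, $\norm{g}^2\le\zeta^\top H\zeta$, and $g(i)^2\le H(i,i)\,\zeta^\top H\zeta\le\eps^2$. Moreover, the first $d$ entries of $Ag$ are at most $\alpha(\lambda+2|T|)+\lambda^{-3}$ in magnitude. Let $g'\in\mathcal G$ be given by Claim \ref{clm:reps}. Let $x$ equal $z$ on $T$, and on $B$ let it be a fresh sample of the walk for $g'$. Then
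\[
x-x_0=I_T\zeta+g'+\nu,
\]
where, given $z$, the vector $\nu$ has mean zero and covariance at most $\rho(I-\bar H)$. Outside $\calE_0$, put $\nu=0$. The vector $Y=\bar H\zeta+\nu$ has mean zero, and
\begin{equation}\label{eq:Y}
\E[YY^\top]\preceq\rho\bar H^2+\rho(I-\bar H)\preceq\rho I .
\end{equation}
On $\calE_0$ we have $\norm{x-x_0-Y}=\norm{g'-g}\le\lambda^{-3}$.

Now choose $R$ uniformly from $R_1,\dots,R_q$, independently of everything else. Let $\calE$ be the event that $\calE_0$ holds and
\begin{equation}\label{eq:E}
\norm{A\nu}^2\le\lambda^{-6},\qquad\norm{A_R(x-x_0)}^2\le\lambda^{-6}.
\end{equation}
After multiplication by $1_{\calE_0}$, the two left sides have expectations at most $\rho\lambda^{-9}$ and $(\sqrt\rho+1)^2K\alpha^2\lambda^2\le3\lambda^{-8}$. Hence $\Pr(\calE)\ge1-5/\lambda$. On $\calE$, in the notation of Claim \ref{clm:repair},
\[
A(z-\tilde x)=A(\zeta-g)+A(g-g')-A\nu+A_R(x-x_0).
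\]
By \eqref{eq:E0} and \eqref{eq:E}, this is within $4\lambda^{-3}$ of $\Gamma$. Let $x'$ be the corrected signing from that claim.

The correction is small in every direction because its location is random. For a unit vector $w$, we have $(w\cdot(x'-x))^2\le4K\sum_{i\in R}w(i)^2$. The sets $R_l$ are disjoint, so the right side has expectation at most $4K/q=\lambda^{-2}$. Therefore
\[
\mom{1_{\calE}(x'-x_0-Y)}\le2/\lambda\qquad\text{and}\qquad\mom{1_{\calE}(V(x'-x_0)-V\zeta)}\le2/\lambda .
\]
By \eqref{eq:Y}, and by \eqref{eq:cs} applied to $Y$ and the complement of $\calE$, the law of $x'$ conditioned on $\calE$ satisfies
\[
\mom{x'-x_0}^2\le\frac{(\sqrt\rho+2/\lambda)^2}{1-5/\lambda},\qquad
\norm{\E[x'-x_0]}\le\frac{2/\lambda+\sqrt{5\rho/\lambda}}{1-5/\lambda}.
\]
Since $V\zeta$ has mean zero and $\mom{V\zeta}^2=C_\rho$, the same bounds hold for $V(x'-x_0)$ with $C_\rho$ in place of $\rho$. By the choice of $\lambda$, this conditional law is $\gamma$-good.

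Repeat the experiment $S$ times independently. In repetition $s$, use the $s$th sample that the algorithm drew for the relevant $g'$. Every resulting $x'$ belongs to $\mathcal L$. The four moments in the definition of goodness are averages of vectors or matrices of Euclidean or Frobenius norm at most $4n^2$. By Chebyshev's inequality, with probability at least $2/3$ the event $\calE$ holds in at least half of the repetitions, and the empirical distribution of their outcomes is $2\gamma$-good.
\end{proof}

\subsection{Optimizing over the List}

Suppose the event of Claim \ref{clm:list} occurs. For $t=0,\gamma,2\gamma,\dots$ up to $2/\eps+\gamma$, minimize within error $\gamma$ the function
\[
\max\left\{\mom{x-x_0}^2-\rho,\ \mom{V(x-x_0)}^2-t,\ \norm{\E[x-x_0]},\ \norm{\E[V(x-x_0)]}\right\}
\]
over distributions on $\mathcal L$. This is an explicit convex function of the probabilities, so the task takes time polynomial in $|\mathcal L|$, $1/\gamma$, and $\size$. Stop at the first $t$ for which the value found is at most $3\gamma$. Then $t\le C_\rho+\gamma$, so the distribution $\pi$ that we find is $4\gamma$-good.

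It remains to meet the constraints exactly. Let $\mu$ be the mean of $\pi$, let $\kappa=\eps^2/8$, and put
\[
x_1=x_0-\frac{1-\kappa}{\kappa}(\mu-x_0).
\]
Both $\norm{x_1-x_0}$ and $\norm{V(x_1-x_0)}$ are at most $4\gamma/\kappa=\eps/4$. In particular, $x_1\in[-1,1]^n$. Let $\pi'$ be the design \eqref{eq:design} with mean $x_1$ and $1/\phi=1+\eps/2$. Under $\pi'$,
\[
\mom{x-x_0}^2\le1+\frac\eps2+\frac{\eps^2}{16}\le\rho-\frac\eps4,\qquad
\mom{V(x-x_0)}^2\le1+\frac2\eps+\frac{\eps^2}{16}\le\frac4\eps .
\]
Our sampler draws from $\pi$ with probability $1-\kappa$ and from $\pi'$ with probability $\kappa$. Its mean is exactly $x_0$, and
\[
\norm{\cov(x)}\le\rho+4\gamma-\frac{\kappa\eps}4=\rho,\qquad
\norm{\cov(Vx)}\le C_\rho+4\gamma+\frac{4\kappa}{\eps}\le C_\rho+\eps .
\]
Every step takes time $2^{\poly(d/\eps)}\poly(\size)$, and Theorem \ref{thm:main2} follows.

\end{document}
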